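# HOW FAR A SMOOTHING SPLINE CAN BE IMPROVED BY SMOOTHERS OF THE SAME INTERVAL RANK

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A curve is observed with white noise at $n$ equally spaced points. On any interval, the values fitted by a smoothing spline of degree $2m-1$ depend on the outside data through at most $2m$ linear functionals. We study all linear smoothers with this property. As in Wahba's analysis of the spline, the criterion is expected square error at the data points, as $n\to\infty$, for each fixed curve in $W_2^{(2m)}$ satisfying boundary conditions.

No such smoother improves on the rate $n^{-4m/(4m+1)}$ throughout this class. Among symmetric smoothers the best constant is found exactly. Its ratio to the spline's constant is $1$ for $m=1$ and $0.896\ldots$ for $m=2$, always exceeds $1/2$, and tends to $1/2$ as $m\to\infty$. Without symmetry the best ratio lies between $1/m$ and $3/m$ for large $m$. For normal errors and a Sobolev ball of integer order $\beta>2m$, we also find the minimax rate when the data select one of $2^K$ affine smoothers of this kind, $1\le K\le n^{1/(2\beta+1)}$.

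## 1. Introduction

Consider the data

$$y_i=g(t_i)+\epsilon_i,\qquad t_i=(2i-1)/2n,\qquad i=1,\dots,n,$$

where the errors are uncorrelated, with mean $0$ and variance $\sigma^2>0$. Let $\bar g=(g(t_1),\dots,g(t_n))'$. If $\bar g$ is estimated by $Ay$, the expected square error per data point is

$$r(A,g)=\frac1n|\bar g-A\bar g|^2+\frac{\sigma^2}{n}\sum_{i,j}A_{ij}^2 .$$

Throughout, $d=2m$. Let $\omega_\nu=(\nu-\frac12)\pi$, and let $\phi_\nu(t)$ be $\sqrt2\sin\omega_\nu t$ for $m$ odd and $\sqrt2\cos\omega_\nu t$ for $m$ even. For $\theta>0$, let $\mathcal W(\theta)$ consist of the curves $g=\sum g_\nu\phi_\nu$ with

$$\sum\omega_\nu^{2d}g_\nu^2\le\theta\sigma^2 .$$

These are the curves in $W_2^{(d)}$ with $\|g^{(d)}\|_2^2\le\theta\sigma^2$ which satisfy the boundary conditions associated with the $\phi_\nu$. For a sequence of matrices $A_n$, put

$$C(\{A_n\})=\sup_{g\in\mathcal W(\theta)}\ \limsup_{n\to\infty}\ \frac{n^{2d/(2d+1)}\,r(A_n,g)}{\sigma^2\theta^{1/(2d+1)}} .\tag{1.1}$$

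Also put

$$\Phi(v)=\min_{h>0}\,(h^{2d}+v/h)=(2d+1)(v/2d)^{2d/(2d+1)} .$$

Wahba [14] studied the spline which minimizes $n^{-1}\sum(f(t_i)-y_i)^2+\lambda\int (f^{(m)})^2$ under $m$ boundary conditions. With her optimal $\lambda$, the constant (1.1) is

$$b_m=\Phi(k_m),\qquad k_m=\frac1\pi\int_0^\infty\frac{d\omega}{(1+\omega^{d})^2}.$$

(This value comes from minimizing her expression (2.9). The display in her Theorem 2 appears to contain misprints.)

We ask how much of this error is forced by the structure that makes a spline cheap to compute. Some restriction on $A_n$ is needed, since truncating the series in $\phi_\nu$ makes (1.1) as small as we please.

Say that $A$ has **interval rank** at most $d$ if, for every set $I$ of consecutive indices, the submatrix $(A_{ij})_{i\in I,\,j\notin I}$ has rank at most $d$.

The spline has this property. The jump of its $(2m-1)$st derivative at $t_i$ is proportional to $y_i-f(t_i)$. So if the data vanish on $I$, the fit on $I$ is determined by the $2m$ coefficients of the polynomial piece just to the left of $I$.

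The property is shared by every smoother made of a forward and a backward linear recursion with $d$ state variables in all. The coefficients of the recursions may depend on $i$ and $n$ in any way. If the fit minimizes the residual sum of squares plus a quadratic penalty, then $A$ is also symmetric.

The state space and rank structure of splines is well known; see Wecker and Ansley [15] and Andersen and Chen [1]. Khasminskii and Liptser [8] obtain optimal rates with recursive filters. Ranks of off-diagonal blocks are a standard means of bounding the number of states needed to approximate a given kernel; see, for example, Song [12].

The closest lower bounds we know concern saturation of a prescribed method. Rice and Rosenblatt [11] treat smoothing splines, and Li, Zhang and Lin [9] treat kernel ridge regression with a fixed kernel and an arbitrary sequence $\lambda(n)\to0$. There one scalar is free, while here the whole matrix is free, subject to the rank condition. Speckman [13] and Carter, Eagleson and Silverman [4] compare the spline with the minimax linear smoother. They impose no rank condition, and take the supremum over $g$ before the limit in $n$.

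We now describe the results. Let $C_m$ be the infimum of (1.1) over sequences of interval rank at most $2m$. Let $C_m^s$ be the infimum over those which are also symmetric. Theorem 1 shows that $C_m>0$. In fact Wahba's rate cannot be beaten simultaneously on any $2m+1$ linearly independent analytic curves.

Theorem 2 gives

$$C_m^s=\Phi(v_m),\qquad v_m=\inf_P V(P),\qquad V(P)=\frac1\pi\int_0^\infty\Big(1-\frac1{P(\omega^{-2})}\Big)^2d\omega,\tag{1.2}$$

where $P$ runs over the real monic polynomials of degree $m$ with $P(0)=1$. The spline corresponds to $P(x)=1+x^m$. Thus, among symmetric smoothers of the same interval rank, the linear spline is optimal, the cubic spline can be improved by about $10.4$ percent and no more, and no spline can be improved by a factor of two.

Symmetry turns out to be a severe restriction. Theorem 3 gives

$$\frac{\pi e}{8m}(1+o(1))\ \le\ \frac{C_m}{b_m}\ \le\ \frac{\pi e\log2}{2m}(1+o(1)),\qquad m\to\infty .$$

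Here $m\to\infty$ after $n\to\infty$. The two sides differ by the factor $4\log 2$, and we do not determine $C_m$ exactly. The result does not conflict with the inadmissibility of nonsymmetric linear estimates (Cohen [5]), because the dominating estimate need not have the same interval rank.

Finally, Theorem 4 lets the data select one of $2^K$ affine smoothers of interval rank at most $d$. For normal errors, a Sobolev ball of integer order $\beta>d$, and $1\le K\le n^{1/(2\beta+1)}$, the minimax error is of exact order

$$n^{-2d/(2d+1)}K^{-2(\beta-d)/(2d+1)} .$$

## 2. The Optimal Choice of a Fixed Smoother

Write $\mathcal P$ for the polynomials of degree less than $d$, $D$ for differentiation, and $\|\cdot\|_{HS}$ for the Hilbert–Schmidt norm. We will use

$$\min_{h>0}\,(w^2h^{2d}+\sigma^2v/h)=\sigma^2(w^2/\sigma^2)^{1/(2d+1)}\Phi(v).\tag{2.1}$$

The lower bounds come from magnifying the smoother near a suitable point.

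Let $A_n$ have interval rank at most $d$. Fix $g_1,\dots,g_l\in C^d[0,1]$ and positive weights $\pi_k$ with sum $1$. Let $\Lambda(t)$ be the matrix with entries $\sqrt{\pi_k}\,g_k^{(j)}(t)$, with rows $j=0,\dots,d$ and columns $k=1,\dots,l$. Suppose that $\Lambda(t)$ has rank $d+1$ on a compact interval $U\subset(0,1)$ of positive length. Put

$$w^2=\min_{t\in U}\ 1\big/\big[(\Lambda(t)\Lambda(t)')^{-1}\big]_{dd}>0 .$$

In Lemmas 1–3, $B$ is any finite number such that

$$B\,|U|>\liminf_n\ n^{2d/(2d+1)}\sum_k\pi_k\,r(A_n,g_k).\tag{2.2}$$

For a kernel $a(x,s)$, let $a$ also denote its integral operator, and let $a_I$ be the operator on $L_2(I)$ with the same kernel.

**Lemma 1.** *There exist a function $z_*$, locally square integrable on $\mathbb R$, and a kernel $a$, square integrable on $I\times\mathbb R$ for every bounded interval $I$, with the following properties.*

*(i) For every $X>0$,*

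$$\int_0^X\Big(w^2z_*(x)^2+\sigma^2\int_{\mathbb R}a(x,s)^2ds\Big)dx\le BX .$$

*(ii) Let $(y,z)$ be either $(x^d/d!,\,z_*)$, or $(y,\,y-ay)$ with $y\in L_2$ of compact support. On every bounded interval $I$ with $\|a_I\|<1$,*

$$y|_I-(\mathrm{Id}-a_I)^{-1}(z|_I)\in\mathcal P .$$

*(iii) If the $A_n$ are symmetric, so is $a$.*

**Proof.** Let $H=n^{1/(2d+1)}$. Identify vectors with step functions on the bins $[(i-1)/n,i/n)$, equal to zero outside $[0,1]$. Let $F_n$ take on the $i$th bin the value

$$H^{2d}\Big(\sum_k\pi_k(\bar g_k-A_n\bar g_k)_i^2+\sigma^2\sum_j(A_n)_{ij}^2\Big).$$

Along a subsequence, $\int F_n\le B_0<B|U|$.

By F. Riesz's one-sided maximal inequality, the points $t$ for which some average of $F_n$ over an interval $[t,t']$ exceeds $B$ have measure at most $B_0/B$. The same inequality holds for intervals $[t',t]$, at any level $B_1$. Choose $B_1$ so that $B_0/B+B_0/B_1<|U|$. Then there is $s_n\in U$ at which all right averages are at most $B$ and all left averages are at most $B_1$.

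Use the variable $x=H(t-s_n)$. The bins now have length $H/n\to0$, and their union eventually contains any bounded interval. The matrix $A_n$ acts as the step kernel $a_n$ with values $(n/H)(A_n)_{ij}$. Since $n/H=H^{2d}$,

$$F_n=\sum_kz_{n,k}^2+\sigma^2\int a_n(x,s)^2ds,\qquad z_{n,k}=\sqrt{\pi_k}\,H^d(\bar g_k-A_n\bar g_k).$$

Pass to a subsequence on which $s_n$ converges and, for every bounded $I$, $z_{n,k}\to z_k$ weakly in $L_2(I)$ and $a_n\to a$ weakly in $L_2(I\times\mathbb R)$. Then (iii) holds. By lower semicontinuity, (i) holds with $\sum z_k^2$ in place of $w^2z_*^2$.

Fix $I$. Call $(y,z)$ a *limit pair* if there are $y_n\in L_2(\mathbb R)$ such that, in $L_2(I)$, $y_n\to y$ strongly and $y_n-a_ny_n\to z$ weakly. Let $I_n$ be the union of the bins contained in $I$. For a limit pair,

$$1_{I_n}\,a_n(1_{I_n^c}\,y_n)\ \to\ (\mathrm{Id}-a_I)y-z\quad\text{weakly in }L_2(I).\tag{2.3}$$

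For each $n$, the functions on the left lie in a space of dimension at most $d$. A linear relation among $d+1$ of them, with coefficient vector of length one, passes to the limit along a subsequence. So any $d+1$ of the limits (2.3) are linearly dependent.

If $y$ has compact support, then $(y,y-ay)$ is a limit pair, with $y_n=y$.

Next fix $0\le j\le d$. Let $\alpha_n$ be column $j$ of $\Lambda'(\Lambda\Lambda')^{-1}$ at $s_n$; these vectors converge to some $\alpha$. Put $f_n=\sum_k\alpha_{n,k}\sqrt{\pi_k}\,g_k$. Of the derivatives of $f_n$ of orders $0,\dots,d$ at $s_n$, the $j$th is $1$ and the others vanish. By Taylor's theorem, $y_n=H^j\bar f_n$ tends to $x^j/j!$ locally uniformly. Also

$$y_n-a_ny_n=H^{j-d}\sum_k\alpha_{n,k}z_{n,k}.$$

Taking $j<d$ shows that $(p,0)$ is a limit pair for every $p\in\mathcal P$. Taking $j=d$ gives the limit pair $(x^d/d!,z_*)$, where $z_*=\sum\alpha_kz_k$. In this case $|\alpha|^2\le w^{-2}$, so $w^2z_*^2\le\sum z_k^2$, and (i) follows.

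If $\|a_I\|<1$, the limits (2.3) include the $d$-dimensional space $(\mathrm{Id}-a_I)\mathcal P$. Hence they all belong to that space. This is (ii). ∎

The distance in $L_2(I)$ from $x^d/d!$ to $\mathcal P$ is given by the Legendre polynomial. It equals $\gamma|I|^{d+1/2}$, where

$$\gamma=\frac{d!}{(2d)!\sqrt{2d+1}} .$$

Put

$$\tau=\frac{2d}{2d+1},\qquad \underline v_m=\tau^2\big((1-\tau)\gamma\big)^{1/d}.$$

**Lemma 2.** $B\ge\sigma^2(w^2/\sigma^2)^{1/(2d+1)}\Phi(\underline v_m)$.

**Proof.** Cut $[0,X]$ into successive intervals $I$ with $\int_I\int_{\mathbb R}a^2=\tau^2$, allowing a smaller value on the last one. On each of them $\|a_I\|\le\tau$, so (ii) gives

$$\|z_*\|_{L_2(I)}\ge(1-\tau)\gamma|I|^{d+1/2}.$$

By (i),

$$BX+\sigma^2\tau^2\ge\sum_I|I|\Big(w^2(1-\tau)^2\gamma^2|I|^{2d}+\frac{\sigma^2\tau^2}{|I|}\Big)\ge X\min_h\Big(w^2h^{2d}+\frac{\sigma^2\underline v_m}{h}\Big).$$

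Divide by $X$, let $X\to\infty$, and use (2.1). ∎

In the symmetric case we can identify the limit: it has to be a convolution.

**Lemma 3.** *If the $A_n$ are symmetric, then $B\ge\sigma^2(w^2/\sigma^2)^{1/(2d+1)}\Phi(v_m)$.*

**Proof.** Call a bounded open interval $I$ *small* if $\|a_I\|_{HS}\le\frac12$. Every point lies in a small interval. For small $I$, the operator $\Gamma_I=(\mathrm{Id}-a_I)^{-1}-\mathrm{Id}$ has a symmetric kernel, and $\|\Gamma_I\|_{HS}\le1$.

Let $f\in L_2(I)$, and let $y$ be $f+\Gamma_If$ on $I$ and zero elsewhere. Then $y-ay=f$ on $I$. Applying (ii) on a subinterval $I'$ gives

$$(\Gamma_If)|_{I'}-\Gamma_{I'}(f|_{I'})\in\mathcal P .\tag{2.4}$$

Split $I$ into a left part $I_-$ and a right part $I_+$. By (2.4), the blocks of $\Gamma_I$ on $I_+\times I_-$ and on $I_-\times I_+$ both have range in $\mathcal P$. They are transposes of each other, so each is a polynomial of degree less than $d$ in each variable. The rectangles belonging to different splitting points overlap. Hence there is a single such polynomial $q_I$ with

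$$\Gamma_I(x,s)=q_I(x,s)\quad(x>s),\qquad \Gamma_I(x,s)=q_I(s,x)\quad(x<s)$$

almost everywhere. Put $W_I(x,s)=q_I(x,s)-q_I(s,x)$. Then

$$\Gamma_If(x)-\int_{s\in I,\ s<x}W_I(x,s)f(s)\,ds\in\mathcal P .\tag{2.5}$$

Now take $f$ supported in $I'$ in (2.4). On $I'\times I'$, the symmetric kernel $\Gamma_I-\Gamma_{I'}$ has range in $\mathcal P$, so it is a symmetric polynomial. Therefore $W_I=W_{I'}$. Since $\mathbb R$ is connected, one polynomial $W$ serves for all small intervals.

Fix $0<\delta<\sigma^2/4B$. By (i), there are $c_i\to\infty$ such that $(c_i,c_i+\delta)$ is small. The bound $\|\Gamma_I\|_{HS}\le1$ then shows that the polynomials $W(x+c_i,s+c_i)$ have bounded coefficients. But the coefficients of $W(x+c,s+c)$ are polynomials in $c$. So they are constant, and $W$ depends only on $x-s$. As it is antisymmetric, we may write

$$W(x,s)=\sum_{k=1}^m(-1)^kp_k\frac{(x-s)^{2k-1}}{(2k-1)!}.$$

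Put $p_0=1$ and $P(x)=\sum_{k=0}^mp_kx^k$. Substitute (2.5) in (ii) and differentiate $d$ times. Every pair in (ii) satisfies

$$D^dy=\sum_{k=0}^m(-1)^kp_kD^{d-2k}z\tag{2.6}$$

in the sense of distributions on $\mathbb R$.

If $y$ has compact support, then $ay\in L_2(\mathbb R)$, by symmetry of $a$. Taking Fourier transforms in (2.6) gives

$$\widehat{ay}(\omega)=\big(1-1/P(\omega^{-2})\big)\hat y(\omega).$$

As $y$ runs over an orthonormal basis of $L_2[0,X]$, the sum of $|\hat y(\omega)|^2$ is $X$. Hence

$$\int_0^X\int_{\mathbb R}a^2=X\,V(P).$$

In particular $V(P)<\infty$, so $P$ has no zero on $[0,\infty)$, and $p_m\ge0$.

For the pair $(x^d/d!,z_*)$, the left side of (2.6) is $1$. Test this equation against $X^{-1}\chi(x/X)$, where $\chi\in C_c^\infty(0,1)$. Using (i) for the terms with $k<m$, we get

$$\int\chi\le p_m\|\chi\|_2\Big(\frac1X\int_0^Xz_*^2\Big)^{1/2}+O(X^{-2}).$$

Let $X\to\infty$, and then let $\chi\to1$ in $L_2$. It follows that $p_m>0$ and that $\liminf X^{-1}\int_0^Xz_*^2\ge p_m^{-2}$.

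Finally put $h=p_m^{-1/d}$. The polynomial $P_1(x)=P(h^2x)$ is monic of degree $m$, and

$$V(P_1)=hV(P).\tag{2.7}$$

So (i) gives $B\ge w^2h^{2d}+\sigma^2v_m/h$, and (2.1) completes the proof. ∎

**Theorem 1.** *(a) Let $A_n$ have interval rank at most $d$. If the Wronskian of $g_1,\dots,g_{d+1}\in C^d[0,1]$ is not identically zero, then*

$$\liminf_n\ n^{2d/(2d+1)}\max_k r(A_n,g_k)>0 .$$

*In particular this holds for any $d+1$ linearly independent functions analytic on $[0,1]$.*

*(b) $C_m\ge\Phi(\underline v_m)$ and $C_m^s\ge\Phi(v_m)$.*

**Proof.** For (a), use Lemma 2 with equal weights, on an interval $U$ where the Wronskian does not vanish.

For (b), fix $U$ and $0<\delta<1$. Choose $\zeta\in C_c^\infty(0,1)$ with $0\le\zeta\le1$ and $\zeta=1$ on $U$. Give weight $(1-\delta)/2$ to each of the curves

$$\sigma\sqrt{2\theta}\,\omega^{-d}\zeta(t)\cos\omega t,\qquad \sigma\sqrt{2\theta}\,\omega^{-d}\zeta(t)\sin\omega t,$$

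and weight $\delta/d$ to each of $c\,\zeta(t)t^j$, $0\le j<d$. For a small fixed $c>0$ and all large $\omega$, these curves lie in $\mathcal W(\theta)$, because $\int\zeta^2<1$.

As $\omega\to\infty$, $\Lambda\Lambda'$ converges uniformly on $U$ to a block diagonal matrix. Its first block is positive definite of order $d$, and its last entry is $(1-\delta)\theta\sigma^2$. Hence $w^2\to(1-\delta)\theta\sigma^2$. By (2.2) and Lemma 2,

$$C(\{A_n\})\ge|U|(1-\delta)^{1/(2d+1)}\Phi(\underline v_m).$$

In the symmetric case Lemma 3 replaces $\underline v_m$ by $v_m$. Let $|U|\to1$ and $\delta\to0$. ∎

We turn to constructions, which are simpler in continuous time. An operator $\mathcal A$ on $L_2$ has interval rank at most $d$ if, for every bounded interval $I$, the space $\{(\mathcal Ay)|_I:\ y=0\text{ on }I\}$ has dimension at most $d$.

Given such an operator on $L_2[0,1]$, let $A_n$ be its compression to the step functions on the $n$ bins. Compression preserves symmetry, and it increases neither the interval rank nor the Hilbert–Schmidt norm. The step function $\bar g$ is within $\|g'\|_2/n$ of $g$, so

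$$n^{-1/2}|\bar g-A_n\bar g|\le\|g-\mathcal Ag\|_2+(1+\|\mathcal A\|)\|g'\|_2/n .\tag{2.8}$$

Taking $h$ to minimize $\theta\eta^2h^{2d}+v/(nh)$, we obtain

**Lemma 4.** *Let $\mathcal A_h$, $0<h\le1$, be uniformly bounded operators on $L_2[0,1]$ of interval rank at most $d$. Suppose that $v,\eta>0$ and that, for every $g\in\mathcal W(\theta)$,*

$$\limsup_{h\to0}h\|\mathcal A_h\|_{HS}^2\le v,\qquad\limsup_{h\to0}h^{-d}\|g-\mathcal A_hg\|_2\le\eta\|g^{(d)}\|_2 .$$

*Then $C_m\le\Phi(v\eta^{1/d})$. If the $\mathcal A_h$ are symmetric, the same bound holds for $C_m^s$.*

**Theorem 2.** *For every $m$, $C_m^s=\Phi(v_m)$, so that $C_m^s/b_m=(v_m/k_m)^{4m/(4m+1)}$. This ratio equals $1$ for $m=1$, lies strictly between $\frac12$ and $1$ for $m\ge2$, and tends to $\frac12$ as $m\to\infty$. For $m=2$ the best polynomial is*

$$P(x)=1-\tfrac12(5-\sqrt{13})\,x+x^2,$$

*and the ratio is $0.896\ldots$.*

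**Proof.** Let $P(x)=\sum p_kx^k$ be as in (1.2), with $V(P)<\infty$. Then $P>0$ on $[0,\infty)$. Define the symmetric operators

$$\mathcal A_h\phi_\nu=\Big(1-\frac1{P((h\omega_\nu)^{-2})}\Big)\phi_\nu .$$

They are uniformly bounded. The residual $z=y-\mathcal A_hy$ satisfies

$$\sum_kp_k(-h^2D^2)^{m-k}z=(-h^2D^2)^my .$$

Where $y=0$, this is a homogeneous differential equation of order $d$. So the interval rank is at most $d$.

A Riemann sum gives $h\|\mathcal A_h\|_{HS}^2\to V(P)$. The polynomial $\omega^dP(\omega^{-2})$ is bounded away from zero and equals $1$ at $\omega=0$. Dominated convergence therefore gives $h^{-d}\|g-\mathcal A_hg\|_2\to\|g^{(d)}\|_2$. Lemma 4 and Theorem 1 now show that $C_m^s=\Phi(v_m)$.

For $m=1$ the only polynomial is $1+x$. For $m\ge2$, the derivative of $V(1+cx+x^m)$ at $c=0$ is the integral of a positive function. Hence $v_m<k_m$.

For a lower bound we use Pólya's theorem [10]: the real points at which a monic polynomial of degree $d$ has modulus at most $c$ have measure at most $4(c/2)^{1/d}$. For $0<\delta<1$, let

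$$E_\delta=\{\omega>0:\ P(\omega^{-2})>1/\delta\}.$$

The set $\{x:|P(x^2)|\le1/\delta\}$ has measure

$$2\int_{(0,\infty)\setminus E_\delta}\omega^{-2}d\omega\ge2/|E_\delta| .$$

So $|E_\delta|\ge\frac12(2\delta)^{u}$, where $u=1/d$. On $E_\delta$ we have $1-1/P>1-\delta$, and thus

$$\pi V(P)\ge\int_0^12(1-\delta)|E_\delta|\,d\delta\ge\frac{2^u}{(1+u)(2+u)} .$$

On the other hand,

$$\pi k_m=(1-u)\frac{\pi u}{\sin\pi u}=\frac1{1+u}\prod_{j\ge2}\Big(1-\frac{u^2}{j^2}\Big)^{-1}.$$

For $m\ge2$ we have $u\le\frac14$, and

$$\frac{2v_m}{k_m}\ge\frac{2^u}{1+u/2}\prod_{j\ge2}\Big(1-\frac{u^2}{j^2}\Big)\ge(1+0.19u)(1-0.65u^2)>1 .$$

For the limit we borrow the classical passage from Butterworth to Chebyshev filters. Let $T_d$ be the Chebyshev polynomial, and for $m\ge2$ put

$$P(x^2)=1+m^{-3}\big(T_d(x)-T_d(0)\big).$$

For $x\ge1$ this is at least $1$. For $0\le x\le1$ it is at least $\frac34$, and by Markov's inequality it differs from $1$ by at most $4x/m$. Hence $\pi V(P)\le1+O(m^{-2})$. The leading coefficient is $2^{d-1}m^{-3}$, so (2.7) gives $\limsup v_m\le1/2\pi$. Since $k_m\to1/\pi$, the ratio tends to $\frac12$.

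For $m=2$, write $P(x)=1+cx+x^2$ and $s=\sqrt{2+c}>0$. Differentiating

$$\int_0^\infty\frac{d\omega}{a\omega^4+c\omega^2+b}=\frac{\pi}{2\sqrt b\,(c+2\sqrt{ab})^{1/2}}$$

with respect to $a$, $b$ and $c$ gives $V(P)=(s^4-s^2+1)/4s^3$. The minimum is at $s^2=(\sqrt{13}-1)/2$. Thus $v_2=0.23444\ldots$, while $k_2=3/(8\sqrt2)$. ∎

We next construct a nonsymmetric smoother with periodic coefficients. It starts from a fit to cell averages, in the manner of the histosplines of [3]. This fit has a very small bias, and a small correction within each cell brings its interval rank down to $d$. That periodic coefficients can outperform constant ones is familiar, for other criteria, in control theory [7].

Put

$$\delta=\frac1{4d},\qquad\mu=\frac{2^{1-d}}{d!},\qquad\kappa=\frac{\delta}{2\mu}.$$

**Lemma 5.** *There are operators $\mathcal A_h$ satisfying the hypotheses of Lemma 4, for every $g\in W_2^{(d)}$, with*

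$$v=\Big(\sqrt{2\log2}+\frac{9\delta}{1-3\delta}\Big)^2,\qquad\eta=\frac1{\kappa(1-\delta)} .$$

*Moreover, for $0<h\le1$ and a constant $C$ depending only on $m$,*

$$\|\mathcal A_h\|_{HS}^2\le C/h,\qquad\|g-\mathcal A_hg\|_2\le Ch^d\|g\|_{W_2^{(d)}} .\tag{2.9}$$

**Proof.** We first work on $\mathbb R$, with cells $[c,c+1)$, $c\in\mathbb Z$. Write

$$M(x)=\mu T_d(x)=\sum_{k=0}^m(-1)^{m-k}\alpha_k\frac{x^{2k}}{(2k)!}.$$

Then $\alpha_k>0$, $\alpha_m=1$, and $|M|\le\mu$ on $[-1,1]$.

Let $G$ be the Fourier multiplier $G(\omega)=\sum_{k=1}^m\alpha_k\omega^{-2k}$. Let $\Pi$ replace a function by its cell averages. Let $\Delta$ act separately on each cell, with kernel, in coordinates $0\le s,t<1$,

$$\Delta(t,s)=(-1)^m\kappa\begin{cases}M(0)-M(t-1),&s<t,\\ M(0)-M(t),&s>t.\end{cases}$$

This kernel is bounded by $\delta$. We shall define the residual $z=Sy$ by

$$z+\Delta z+\kappa G\Pi z=y .\tag{2.10}$$

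*Existence and variance.* Use the Floquet–Bloch transform

$$f_\vartheta(t)=\sum_cf(t+c)e^{-ic\vartheta},\qquad 0\le t<1,\quad|\vartheta|<\pi .$$

It satisfies $\|f\|^2=(2\pi)^{-1}\int\|f_\vartheta\|^2d\vartheta$. On each fibre $L_2[0,1]$, $\Pi$ is the projection on the constant function $\mathbf 1$, and $\Delta$ acts by the kernel above. For $\vartheta\ne0$, $G$ is diagonal in the basis $\psi_j(t)=e^{i(\vartheta+2\pi j)t}$. Its eigenvalues $G(\vartheta+2\pi j)$ are positive, and the largest is $G(\vartheta)$.

On this fibre, $S_0=(\mathrm{Id}+\kappa G\Pi)^{-1}=\mathrm{Id}-A_0$, where

$$A_0f=\frac{\kappa\langle f,\mathbf 1\rangle}{1+\kappa\langle G\mathbf 1,\mathbf 1\rangle}\,G\mathbf 1 .\tag{2.11}$$

This operator has rank one, and

$$\|A_0\|_{HS}^2\le\frac{\|G\mathbf 1\|^2}{\langle G\mathbf 1,\mathbf 1\rangle^2}\le\frac{G(\vartheta)}{\langle G\mathbf 1,\mathbf 1\rangle}\le\frac1{|\langle\mathbf 1,\psi_0\rangle|^2}=\frac{(\vartheta/2)^2}{\sin^2(\vartheta/2)} .$$

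The last function is at most $\pi^2/4$, and its mean over $(-\pi,\pi)$ is $2\log2$. In particular $\|S_0\|<3$. So $S=(\mathrm{Id}+S_0\Delta)^{-1}S_0$ solves (2.10), and $\|S\|\le3/(1-3\delta)$.

The operator $\mathcal A=\mathrm{Id}-S=A_0+S_0\Delta S$ is real and commutes with integer shifts. Its kernel satisfies

$$\int_0^1\int_{\mathbb R}\mathcal A(t,s)^2ds\,dt=\frac1{2\pi}\int_{-\pi}^{\pi}\|\mathcal A(\vartheta)\|_{HS}^2\,d\vartheta\le v .\tag{2.12}$$

*Interval rank.* Let $I$ be a bounded interval, and let $c_0$ be an integer to its left. By (2.10),

$$D^d(y-z-\Delta z)=\kappa\sum_{k=1}^m(-1)^k\alpha_kD^{d-2k}\Pi z .$$

Hence on $(c_0,\infty)$, up to an element of $\mathcal P$,

$$y(t)-z(t)=\Delta z(t)+(-1)^m\kappa\int_{c_0}^tM'(t-s)\,\Pi z(s)\,ds=(-1)^m\kappa\int_{c_0}^t\rho_{\lfloor s\rfloor}(t)\,z(s)\,ds,$$

where $\rho_c(t)=M(t-c)-M(t-c-1)$. On complete cells the second equality follows by integrating $M'$. On the cell containing $t$ it follows from the definition of $\Delta$.

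Each $\rho_c$ belongs to $\mathcal P$. So the lower limit of integration can be moved to the left end of $I$, at the cost of another element of $\mathcal P$. If $y=0$ on $I$, then $z|_I$ solves a Volterra equation of the second kind, with a fixed bounded kernel and right side in $\mathcal P$. Such an equation has a unique solution. Thus $(\mathcal Ay)|_I=-z|_I$ lies in a fixed space of dimension $d$.

*Bias.* As $\vartheta\to0$, we have $G(\vartheta)\sim\vartheta^{-d}$ and

$$G\mathbf 1=G(\vartheta)\langle\mathbf 1,\psi_0\rangle\psi_0+O(|\vartheta|),\qquad\langle G\mathbf 1,\mathbf 1\rangle=G(\vartheta)|\langle\mathbf 1,\psi_0\rangle|^2+O(\vartheta^2).$$

Substitution in (2.11) shows that $A_0\to\Pi$ in norm and that $\vartheta^{-d}S_0\psi_0\to\kappa^{-1}\mathbf 1$. Therefore

$$\vartheta^{-d}S\psi_0\to b:=\kappa^{-1}\big(\mathrm{Id}+(\mathrm{Id}-\Pi)\Delta\big)^{-1}\mathbf 1,\qquad\|b\|\le\eta .\tag{2.13}$$

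In particular $\|S\psi_0\|\le C|\vartheta|^d$ for all $\vartheta$.

Let $S_h$ be $S$ rescaled to cells of length $h$. Splitting $\hat f$ at $|\omega|=\pi/h$ gives

$$\|S_hf\|_{L_2(\mathbb R)}\le Ch^d\|f^{(d)}\|_{L_2(\mathbb R)} .\tag{2.14}$$

Extend $b$ periodically. If $\hat f$ has compact support, (2.13) gives

$$h^{-d}S_hf-(-1)^mf^{(d)}\,b(\cdot/h)\to0\quad\text{in }L_2(\mathbb R).$$

Since $f^{(d)}$ is then continuous,

$$h^{-d}\|S_hf\|_{L_2[0,1]}\to\|b\|\,\|f^{(d)}\|_{L_2[0,1]} .\tag{2.15}$$

By (2.14) and density, (2.15) holds for every $f\in W_2^{(d)}(\mathbb R)$.

*Restriction to $[0,1]$.* Let $\mathcal E$ be a linear extension operator from $[0,1]$ to $\mathbb R$ which is bounded both on $L_2$ and on $W_2^{(d)}$. Put

$$\mathcal A_hy=\big((\mathrm{Id}-S_h)\mathcal Ey\big)\big|_{[0,1]} .$$

These operators are uniformly bounded. If $y$ vanishes on $I\subset[0,1]$, so does $\mathcal Ey$, and hence the interval rank is at most $d$. The bias bounds follow from (2.14) and (2.15).

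By (2.12), the squared kernel of $\mathrm{Id}-S_h$ has integral at most $v(1+1/h)$ over $[0,1]\times\mathbb R$. The part with second variable outside $[0,1]$ is $o(1/h)$, by periodicity and convergence of the integral (2.12). Only this part is affected by $\mathcal E$. Both Hilbert–Schmidt bounds follow. ∎

**Theorem 3.** *With $v$ and $\eta$ as in Lemma 5,*

$$\Phi(\underline v_m)\le C_m\le\Phi(v\eta^{1/d})$$

*for every $m$. Consequently*

$$\frac{\pi e}{8}\le\liminf_{m\to\infty}\frac{mC_m}{b_m}\le\limsup_{m\to\infty}\frac{mC_m}{b_m}\le\frac{\pi e\log2}{2},$$

*and $1/m<C_m/b_m<3/m$ for all large $m$.*

**Proof.** The first statement combines Theorem 1 with Lemmas 4 and 5. Stirling's formula gives $\underline v_m\sim e/4d$ and $\eta^{1/d}\sim e/2d$, while $v\to2\log2$. Also $\Phi(x_m)/x_m\to1$ whenever $\log x_m=o(m)$. In particular $b_m\to1/\pi$. The two limiting constants are $1.06\ldots$ and $2.95\ldots$. ∎

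## 3. The Optimal Choice of a Smoother from the Data

A *$K$-bit rule* consists of a list of $2^K$ affine maps $y\mapsto Ay+b$, each with $A$ of interval rank at most $d$, together with a measurable rule for selecting one of them from the data. The list may depend on $n$, but not on the data. Cross-validation over a grid of values of $\lambda$ is an example.

**Theorem 4.** *Let the errors be independent and normal, and let $\beta>d$ be an integer. For all sufficiently large $n$ and all integers $1\le K\le n^{1/(2\beta+1)}$,*

$$\inf_{\hat g}\ \sup_{\|g\|_{W_2^{(\beta)}}\le1}\ \frac1nE|\hat g-\bar g|^2\ \asymp\ n^{-2d/(2d+1)}K^{-2(\beta-d)/(2d+1)},\tag{3.1}$$

*where $\hat g$ runs over the $K$-bit rules. The implied constants depend only on $m$, $\beta$ and $\sigma$.*

**Proof.** Below, $c$ and $C$ are positive constants depending only on $m,\beta,\sigma$.

*Upper bound.* By the entropy theorem of Birman and Solomyak [2], the unit ball of $W_2^{(\beta)}$ is covered by $2^K$ balls of radius $CK^{-(\beta-d)}$ in $W_2^{(d)}$.

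Let $\tilde g$ be the least squares fit by polynomials of degree $\beta-1$ on each of $K$ equal subintervals. Let $\|\cdot\|_*$ be the $W_2^{(d)}$ norm computed piece by piece. Taylor's theorem and equivalence of norms on polynomials give the usual bias and variance bound

$$E\|\tilde g-g\|_*^2\le C\big(K^{-2(\beta-d)}+K^{2d+1}/n\big)\le CK^{-2(\beta-d)} .$$

If $f$ is the center of the covering nearest to $\tilde g$ in $\|\cdot\|_*$, the same bound holds for $E\|f-g\|_{W_2^{(d)}}^2$.

Let $A$ be the compression of the operator $\mathcal A_h$ of Lemma 5. Then $\hat g=Ay+\bar f-A\bar f$ is a $K$-bit rule. By (2.8) and (2.9),

$$\frac1nE|\hat g-\bar g|^2\le C\Big((h^{2d}+n^{-2})K^{-2(\beta-d)}+\frac1{nh}\Big).$$

Take $h=(K^{2(\beta-d)}/n)^{1/(2d+1)}$.

*Lower bound.* Put

$$k=12K,\qquad Q=4k,\qquad L=8\big\lceil(nQ^{-2\beta-1})^{1/(2d+1)}\big\rceil .$$

Then $L^{2d+1}\asymp nQ^{-2\beta-1}$, and $QL/n$ has the order of the right side of (3.1). In particular $n/QL\to\infty$, uniformly in $K$.

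Choose $\zeta_0,\dots,\zeta_d\in C_c^\infty(0,1)$ with $\zeta_j(x)=x^j$ on $[\frac14,\frac34]$. Draw the curve at random as

$$g(t)=c_0Q^{-\beta}\sum_{q=0}^{Q-1}\sum_{j=0}^d\xi_{qj}\,\zeta_j(Qt-q),$$

where the $\xi_{qj}$ are independent standard normal variables, independent of the errors. For a small fixed $c_0$, Markov's inequality puts $g$ in the unit ball with probability at least $\frac34$.

Write $\bar g=F\xi$. For a fixed member of the list, the error $Z=Ay+b-\bar g$ is normal with covariance

$$\Sigma=\sigma^2AA'+YY',\qquad Y=(\mathrm{Id}-A)F .$$

Let $t(\Sigma)$ be the sum of all but the $k$ largest eigenvalues. It is monotone in $\Sigma$. We claim that

$$t(\Sigma)\ge cQL .\tag{3.2}$$

This is clear if $t(AA')>QL/128$. Otherwise there is an orthogonal projection $N$ of rank $n-k$ with $\|AN\|_{HS}^2\le QL/128$.

Cut the middle half of each block $[q/Q,(q+1)/Q]$ into $L$ equal intervals, and identify each interval $I$ with its design points. Call $I$ *good* if the diagonal blocks $(AN)_{II}$ and $(\mathrm{Id}-N)_{II}$ both have norm at most $\frac14$. The number of other intervals is at most

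$$16\|AN\|_{HS}^2+4k\le QL/4 .$$

Hence at least $Q/2$ blocks contain $L/2$ or more good intervals.

Let $I$ be good and let $x\in\mathbb R^n$. Extend $(N_{II})^{-1}x_I$ by zero and apply $N$. The result agrees with $x$ on $I$. Therefore

$$(Ax)_I-(AN)_{II}(N_{II})^{-1}x_I$$

lies in the range of $(A_{ij})_{i\in I,\,j\notin I}$. The matrix $(AN)_{II}(N_{II})^{-1}$ has norm at most $\frac13$. So there is a space $V_I$, of dimension at most $d$ and independent of $x$, such that

$$|(x-Ax)_I|\ge\tfrac23\operatorname{dist}(x_I,V_I).$$

It follows that

$$|Y\xi|^2\ge\frac49\sum_{I\text{ good}}\operatorname{dist}\big((F\xi)_I,V_I\big)^2 .\tag{3.3}$$

The right side is a sum of $Q$ quadratic forms in the separate vectors $\xi_q\in\mathbb R^{d+1}$.

For a good interval $I$ in block $q$, some unit vector $\xi_q$ makes $(F\xi)_I$ orthogonal to $V_I$. In the variable $Qt-q$, the design points of $I$ are equally spaced across an interval of length $1/2L$. Over these points, a polynomial of degree at most $d$ with unit coefficient vector has mean square at least $cL^{-2d}$. So $I$ contributes at least

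$$c\,\frac n{QL}\,Q^{-2\beta}L^{-2d}\ge c$$

to the trace of the $q$th form. At least $Q/2=2k$ of the forms therefore have an eigenvalue of at least $cL$. By (3.3), $t(YY')\ge ckL$. This proves (3.2).

Let $\mu_1\ge\mu_2\ge\cdots$ be the eigenvalues of $\Sigma$, and write $t=t(\Sigma)$. Then

$$\sum_i\min(1,k\mu_i/t)\ge k .$$

Indeed, if $\mu_k\ge t/k$ the first $k$ terms sum to $k$, and otherwise the remaining terms do. Whatever the mean of $Z$, we have $Ee^{-s|Z|^2}\le\prod(1+2s\mu_i)^{-1/2}$ for $s>0$. Taking $s=k/2t$ gives

$$\Pr\{|Z|^2\le t/4\}\le e^{k/8}\,2^{-k/2}\le e^{-k/5} .$$

Now $2^Ke^{-k/5}<\frac14$. So with probability at least $\frac12$, the curve lies in the unit ball and every member of the list has $|Z|^2\ge cQL$. Whichever member is selected, the maximum risk is at least $cQL/n$. ∎

The curves in this lower bound vanish near $0$ and $1$, so it remains true under the boundary conditions of [14]. A list of polynomial length can improve Wahba's rate on these balls only by a power of $\log n$. To reach the unrestricted minimax rate $n^{-2\beta/(2\beta+1)}$, a number of bits of order $n^{1/(2\beta+1)}$ is necessary and sufficient.
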